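# A Common Random Scale Makes Feature Selection Tractable for All Hölder Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the relevant set $S_0$ in the model $y=G(x_{S_0})+\epsilon$ when nothing is known about $G$ beyond Hölder smoothness. Under Gaussian design, efficient methods require an additional condition on $G$, such as a nonsingular expected Hessian, and statistical query lower bounds indicate that some condition is unavoidable. We prove that none is needed once the features share a random scale, as they do under the multivariate Student's $t$ distribution. A localized second-order Stein's formula then recovers $S_0$ for every Hölder smooth $G$ from $O(\log p)$ samples. The scatter matrix may be unknown, and the running time is a polynomial in $p$ whose degree depends on neither $G$ nor the sparsity. The method also recovers the index space of every Hölder smooth multiple index model from $O(p)$ samples, and it extends to designs with unknown nonparametric score functions. Among Gaussian scale mixtures with scale bounded away from zero and infinity we obtain a dichotomy: the problem is tractable if the scale takes infinitely many values, and is hard for statistical queries otherwise. For the $t$ distribution, the dependence of our exponent on the Hölder constant is optimal up to logarithms.

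## 1 Introduction

Feature selection asks which of $p$ observed features influence a response. We study it in the model

$$y=G(x_{S_0})+\epsilon,\qquad |S_0|\le s, \tag{1}$$

where $G$ is an unknown Hölder smooth function. The statistical side of this problem is well understood. For fixed $s$, a sample of size $O(\log p)$ identifies $S_0$ (Comminges and Dalalyan, 2012), but the procedures that achieve this search through subsets of features. The efficient local methods of Lafferty and Wasserman (2008) and Bertin and Lecué (2008) require $p$ to be at most logarithmic in $n$.

Du, Li, Gu and Feng (2025) set out to close this gap with the second-order Stein's formula. Their estimator is efficient and does not use the form of $G$. Its guarantee, however, assumes that the expected Hessian of $G$, or of a network approximating $G$, is nonsingular. This already fails for $G(u)=\tanh u_1\tanh u_2\tanh u_3$. Their $O(\log p)$ result also uses a known score function, and they leave unknown non-Gaussian designs for future work.

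Under Gaussian design, a better estimator cannot be expected to cover all $G$. If $\Phi$ is the normal distribution function, then $\cos\{2\pi\sum_{j\in S_0}\Phi(x_j)\}$ is smooth, Lipschitz, and independent of every proper subset of its arguments. Such functions force statistical query algorithms to spend $p^{\Omega(s)}$ operations (Joshi et al., 2024).

Du et al. also report that their method behaves surprisingly well on $t$-distributed inputs. This suggests asking whether the obstruction lies in the design rather than in the function class. We show that it does. Suppose that $x=\sigma z$, where $\sigma$ is a random scale common to all features. Our results are as follows.

1. Let $z$ be Gaussian with unknown covariance, and let the support of $\sigma$ have a positive non-isolated point. Then $S_0$ is recovered in polynomial time from $O(\log p)$ samples for **every** Hölder smooth $G$ (Theorem 1).
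2. Under the same designs, the index space of every Hölder smooth multiple index model is recovered in polynomial time from $O(p)$ samples (Theorem 2). Under Gaussian design, the known computational lower bounds reach arbitrarily large powers of $p$.
3. Let $z$ have independent coordinates with unknown densities, and let $\sigma$ take all small values. Then a screening procedure recovers $S_0$ in time $O(np)$ without estimating any score (Theorem 3).
4. If $z$ is Gaussian and $\sigma$ takes finitely many values, the $p^{\Omega(s)}$ barrier remains. For the $t$ distribution, our constant has nearly the best possible dependence on the Hölder constant (Theorem 4).

The mechanism is simple. A continuous function of $tz$ becomes constant as $t\to0$, so the law of the response must vary with the scale. The derivative of that law with respect to the scale is a second-order Stein statistic, whatever the order of the interactions in $G$. Analyticity moves the resulting signal to scales that the design produces. Finally, in high dimension the scale of each observation can be read from $\|x\|_2$.

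Section 2 describes the estimator and its relation to earlier work. Section 3 states the consistency results, Section 4 treats unknown score functions, and Section 5 gives the lower bounds. Section 6 discusses limitations. All proofs are in the supplementary material.

**Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the absolute entries. The orthogonal projection onto a subspace $V$ is $P_V$, and an index set $\mathcal I\subseteq[p]$ is identified with its coordinate subspace. Unsubscripted $C$ and $c$ denote positive absolute constants.

## 2 Feature selection via a localized Stein's formula

### 2.1 Problem setup

We observe $n$ independent copies of $(x,y)$ with $y=g(x)+\epsilon$. In model (1), $g(x)=G(x_{S_0})$, and $G$ depends on each of its arguments.

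**Assumption 1.** For some $L\ge1$ and $\beta\in(0,1]$, we have $|g(x)-g(x')|\le L\|x-x'\|_2^\beta$ for all $x,x'$. The design is $x=\sigma z$, where $\sigma>0$ has law $\Pi$. The variables $\sigma,z,\epsilon$ are independent, and $\mathbb E\epsilon^2\le1$.

**Assumption 2.** $z\sim N(0,\Sigma)$, where $\operatorname{tr}\Sigma=p$ and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

**Assumption 3.** The support of $\Pi$ has a non-isolated point $a\in(0,1]$.

The conditions $\operatorname{tr}\Sigma=p$, $a\le1$ and $\mathbb E\epsilon^2\le1$ only fix units. Assumption 3 covers the multivariate $t$, Cauchy and Laplace distributions. It also covers a Gaussian vector multiplied by a scale that is uniform on an arbitrarily short interval. No moments of $x$ are required, and $\Sigma$ is unknown and may be dense.

We measure what a subspace $V$ leaves unexplained by

$$\mathcal R(V)=\inf_H\ \mathbb E\min\{(g(z)-H(P_Vz))^2,\,1\},$$

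where $H$ ranges over measurable functions. In model (1), the minimal signal strength is

$$\rho_0=\min_{j\in S_0}\mathcal R(S_0\setminus\{j\}).$$

This number is always positive. Otherwise $G(z_{S_0})$ would almost surely be a function of $z_{S_0\setminus\{j\}}$, and by continuity $G$ would not depend on its $j$th argument. For a target level $\rho\in(0,1]$, put

$$\omega=\sqrt{\Lambda s}\,(14L^2/\rho)^{1/(2\beta)}. \tag{2}$$

Then $\omega^2\ge14\Lambda s/\rho\ge14$ and $L\le\omega$.

### 2.2 Subset estimation

Let $T(z)=\Sigma^{-1}zz^\top\Sigma^{-1}-\Sigma^{-1}$ be the second-order score of $z$. Du et al. work with the expectation of $y$ times the second-order score. We replace $y$ by a bounded weight, localized both in the scale and in the features already selected.

Fix a bandwidth $h\le a/20$. Let $\theta=(\xi,\alpha,t,u)$ with $\xi\in[0,1]$, $\alpha\in\{0,\pi/2\}$, $t\in[0.9a,1.1a]$ and $u\in\mathbb R^p$. For a subspace $V$, define

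$$K_{V,\theta}=\Big(1-\frac{\|P_Vx-u\|_2+|\sigma-t|}{8h}\Big)_+,\qquad w_{V,\theta}=\cos(\xi y-\alpha)K_{V,\theta},\qquad A_{V,\theta}=\mathbb E[w_{V,\theta}T(z)]. \tag{3}$$

The weight vanishes unless $\sigma\in[a/2,3a/2]$. The following proposition takes the place of the nonsingular Hessian assumption.

**Proposition 1.** Suppose Assumptions 1–3 hold and $g=g\circ P_W$ for a subspace $W$ of dimension at most $s$. For each $\rho\in(0,1]$ there are $R\ge1$, $h\in(0,a/20]$ and $\gamma>0$, depending only on $(s,\beta,L,\rho,\Lambda,\Pi)$, such that the following holds for every subspace $V\subseteq W$.

(i) $A_{V,\theta}=P_WA_{V,\theta}P_W$ for every $\theta$.

(ii) If $\mathcal R(V)\ge\rho$, there are $\xi_*\in[0,1]$, $t_*\in[0.9a,1.1a]$ and $u_*\in V$ with $\|u_*\|_2\le R$ such that

$$\max_\alpha\|P_{V^\perp}A_{V,\theta}P_{V^\perp}\|_2\ge\gamma$$

whenever $\xi,t,u$ lie within distance $h$ of $\xi_*,t_*,u_*$, respectively.

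Thus these matrices never involve an irrelevant feature, and they reveal a new relevant feature as long as one is needed.

To estimate them, put $\hat\sigma_i=\|x_i\|_2/\sqrt p$ and $\hat z_i=x_i/\hat\sigma_i$. Let $\hat w_i$ be the weight (3) of observation $i$ with $\hat\sigma_i$ in place of $\sigma_i$. We estimate $\Sigma$ and $M_{V,\theta}=\Sigma A_{V,\theta}\Sigma$ by

$$\hat\Sigma=\frac1n\sum_{i=1}^n\hat z_i\hat z_i^\top,\qquad \hat M_{V,\theta}=\frac1n\sum_{i=1}^n\hat w_i(\hat z_i\hat z_i^\top-\hat\Sigma).$$

Let $\Theta_V$ be a product grid consisting of both values of $\alpha$ and of $(h/2)$-nets for $\xi$, for $t$, and for $u$ in the ball of radius $R$ in $V$. When $\dim V\le s$, a lattice gives $|\Theta_V|\le N:=(C\sqrt sR/h)^{s+2}$.

**Algorithm 1 (Localized Stein selection).** The inputs are the data, $s$, and tuning constants $a,R,h,\lambda,\kappa$.

1. Set $\mathcal I=\emptyset$.
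2. For each $\theta\in\Theta_{\mathcal I}$, solve the linear program
$$\hat A_\theta\in\arg\min\{\|A\|_1:\ \|\hat M_{\mathcal I,\theta}-\hat\Sigma A\hat\Sigma\|_{\max}\le\lambda\},$$
taking $\hat A_\theta=0$ if it is infeasible.
3. Add to $\mathcal I$ every $j$ such that $|(\hat A_\theta)_{jj'}|\ge\kappa$ for some $j'$ and $\theta$.
4. If $\mathcal I$ has grown and $|\mathcal I|<s$, go to step 2. Otherwise return $\hat S_0=\mathcal I$.

The algorithm solves at most $sN$ linear programs, each with $O(p^2)$ variables and constraints, and $N$ does not depend on $p$. The law $\Pi$ enters only through the tuning constants.

### 2.3 Comparisons with earlier approaches

Under Gaussian design, efficient guarantees rely on structure in the link function. They are available for ReLU networks (Chen et al., 2020), positively homogeneous Lipschitz functions (Diakonikolas et al., 2025), and links of small generative leap, including piecewise linear links (Damian et al., 2025). From these works we borrow the idea of conditioning on the directions already found and comparing $g$ with its restriction to them.

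For spherically symmetric designs, Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) express the complexity of index models through harmonic coefficients of the link. Joshi et al. also show that the radius $\|x\|_2$ is computationally useful. Their characterizations apply to a given link. Proposition 1 shows that, for a continuously varying scale, a second-order coefficient is bounded below for all Hölder smooth links at once.

The closest idea is due to Arpe and Mossel (2008). They learn Boolean juntas from several biased product distributions, using Russo's formula and the fact that a nonzero polynomial has few roots, and they mention mixtures as a motivation. Our derivative in the scale is a continuous counterpart of that formula. Cornacchia et al. (2025) use analyticity to show that a fixed single index model is easy under most random shifts of a Gaussian design. In our results the design is fixed first, and $G$ may be the worst function for that design. To our knowledge, no efficient selection guarantee for the whole Hölder class from $O(\log p)$ samples was known under any such design.

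Two other ingredients are standard. Transforming the response in the second-order Stein's formula goes back to Li (1992). Step 2 is a Dantzig selector (Candès and Tao, 2007) in the matrix form of Zhao et al. (2014).

## 3 Feature selection consistency

### 3.1 Consistency for all Hölder smooth functions

**Theorem 1.** Consider model (1) under Assumptions 1–3, and fix $\rho\in(0,1]$. Take $R,h,\gamma$ from Proposition 1, and set $\kappa=\gamma/(2s)$ and $\lambda=\kappa/(16s\Lambda^2)$. There is a constant $C_0$, depending only on $(s,\beta,L,\rho,\Lambda,\Pi)$, with the following property. If $\nu\in(0,1)$, $p\ge C_0$ and

$$n\ge C_0\log(p/\nu),$$

then with probability at least $1-\nu$, Algorithm 1 returns a set $\hat S_0\subseteq S_0$ with $\mathcal R(\hat S_0)<\rho$. In particular, if $\rho\le\rho_0$, then

$$\mathbb P(\hat S_0=S_0)\ge1-\nu.$$

For neural networks, the theorem covers any depth, width, biases and Lipschitz activations, and the architecture does not enter $C_0$. The condition $p\ge C_0$ ensures that $\hat\sigma_i$ is accurate. The constant is explicit in the proof, and for the $t$ distribution it takes the following form.

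**Corollary 1.** Let $x$ be multivariate $t$ with $d\ge1$ degrees of freedom, so that $\sigma^2=d/\chi^2_d$. With suitable tuning, Theorem 1 holds with either of the following bounds.

(a) $\log C_0\le C_1s^2\,\omega\log^2\omega$, where $C_1$ depends only on $(\beta,\Lambda,d)$.

(b) $C_0\le(2d)^{C_2}$, where $C_2$ depends only on $(s,\beta,L,\rho,\Lambda)$.

By (b), $d$ may grow as a small power of $p$. Feature selection therefore stays tractable along sequences of designs whose fixed-dimensional marginals become Gaussian.

### 3.2 Networks with a dense first layer

Proposition 1 does not use sparsity. Consider a multiple index model $g(x)=f(W_1x)$ with $\operatorname{rank}W_1\le s$, such as a network with $s$ units in its first layer. Let $W$ be the smallest subspace with $g=g\circ P_W$, and put $\rho_1=\inf\{\mathcal R(V):V\subsetneq W\}$.

We modify Algorithm 1 as follows. Split the sample into $s$ batches and start from $\hat V=\{0\}$. With each batch in turn, compute

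$$\hat A^\perp_\theta=P_{\hat V^\perp}\hat\Sigma^{-1}\hat M_{\hat V,\theta}\hat\Sigma^{-1}P_{\hat V^\perp},\qquad\theta\in\Theta_{\hat V}.$$

If one of these matrices has an eigenvalue of magnitude at least $\gamma/2$, add a corresponding eigenvector to $\hat V$. Otherwise stop.

**Theorem 2.** Suppose Assumptions 1–3 hold. Then $\rho_1>0$. For every $\rho\in(0,1]$ there is a constant $C_0$, depending only on $(s,\beta,L,\rho,\Lambda,\Pi)$, with the following property. If $p\ge C_0$ and $n\ge C_0\{p+\log(1/\nu)\}$, then with probability at least $1-\nu$ there is a subspace $V\subseteq W$ with $\mathcal R(V)<\rho$ and

$$\|P_{\hat V}-P_V\|_2\le C_0\Big(\sqrt{\frac{p+\log(1/\nu)}n}+\frac1{\sqrt p}\Big).$$

If $\rho\le\rho_1$, then $V=W$.

Under Gaussian design, for every $k$ there is a smooth Lipschitz single index model for which statistical query and low-degree algorithms need about $p^{k/2}$ samples (Damian et al., 2024). Theorem 2 shows that this hierarchy collapses to linear sample size under every multivariate $t$ design.

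## 4 A screening mechanism for unknown score functions

The effect of a common scale is not specific to elliptical distributions. We now replace Assumptions 2 and 3 by a nonparametric condition.

**Assumption 4.** The coordinates of $z$ are independent, with unknown continuously differentiable densities $f_j$. Put $\psi_j(v)=-1-vf_j'(v)/f_j(v)$. For some $\Lambda\ge1$ and some nonincreasing function $\underline f:[0,\infty)\to(0,1]$,

$$\sum_j\mathbb Ez_j^2=p,\qquad \mathbb Ez_j^4\le\Lambda,\qquad \mathbb E\psi_j(z_j)^2\le\Lambda,\qquad f_j(v)\ge\underline f(|v|).$$

The support of $\Pi$ contains $(0,1]$.

The densities may be skewed or multimodal and may differ between features. Take $R=\omega^3$ and $h=\omega^{-14/\beta}$. Let $t$ range over $[1/\omega,1]$ in (3) and in $\Theta_{\mathcal I}$, and put $b_v(r)=(1-|r-v|/(4h))_+$.

**Algorithm 2 (Score-free screening).** Run Algorithm 1 with steps 2 and 3 replaced by the following step. Add to $\mathcal I$ every $j\notin\mathcal I$ for which the sample covariance of $\hat w_{\mathcal I,\theta}$ and $b_v(\hat z_j)$ has magnitude at least $\kappa$, for some $\theta\in\Theta_{\mathcal I}$ and some $v$ in an $h$-net of $[-R,R]$.

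**Theorem 3.** Consider model (1) under Assumptions 1 and 4. There are $\kappa$ and $C_0$, depending only on $(s,\beta,L,\rho,\Lambda,\underline f,\Pi)$, such that Algorithm 2 runs in time $C_0np$ and satisfies the conclusions of Theorem 1 whenever $p\ge C_0$ and $n\ge C_0\log(p/\nu)$.

If moreover $\underline f(v)\ge c_1(1+v)^{-c_2}$ and $\Pi$ has density at least $c_1t^{c_2}$ on $(0,1]$, then $C_0\le\omega^{C_1s}$, where $C_1$ depends only on $(\beta,c_1,c_2)$.

In the second case the cost is polynomial in $L$ and $1/\rho$ for fixed $s$. If $L$ and $1/\rho$ are polynomial in $s$, the running time remains polynomial in $p$ for $s$ up to a small multiple of $\log p/\log\log p$.

## 5 Computational lower bounds

A statistical query algorithm chooses $Q$ functions of $(x,y)$ with values in $[-1,1]$, possibly adaptively, and receives each expectation up to an error $\delta$. We say that it *recovers* $S_0$ if it does so with probability at least $1/2$, for every placement of the relevant features and all admissible answers. The ratio $Q/\delta^2$ is the usual proxy for running time.

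Algorithm 1 belongs to this class. It uses $O(sNp^2)$ averages of variables with bounded second moments, each to accuracy $\gamma^{O(1)}$, and these variables can be truncated at level $\gamma^{-O(1)}$.

**Theorem 4.** Let $z\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$.

(a) Suppose that $\Pi$ has finite support. For every $k$ there is a bounded Lipschitz function $G$ of $s=2k$ variables such that, for all $p\ge2k+6$, recovering $S_0$ requires
$$Q\ge c\,\delta^2\binom{\lfloor p/2\rfloor}{k}.$$

(b) Suppose that $x$ is multivariate $t$ with $d\ge1$ degrees of freedom. Let $G(u)=\cos(\varpi\sum_{j\le s}u_j)$ with $\varpi\ge4$. Then one may take $L=2(\varpi\sqrt s)^\beta$, and $\rho_0\ge1/10$. For all $p\ge s+3$, recovering $S_0$ requires
$$\delta\le Ce^{-\varpi/8}\qquad\text{or}\qquad Q\ge c\,\delta^2\binom ps.$$

Every infinite compact set has a non-isolated point, so Theorems 1 and 4(a) give a dichotomy.

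**Corollary 2.** Let $z\sim N(0,I_p)$, and let $\Pi$ be supported in a compact subinterval of $(0,\infty)$.

- If the support is infinite, every Hölder smooth $G$ admits recovery with $Q/\delta^2=O(p^2)$ as $p\to\infty$.
- If the support is finite, then for every $k$ some Lipschitz $G$ requires $Q/\delta^2=\Omega(p^k)$.

In Theorem 4(b), the choice $\rho=1/10$ gives $\omega=560^{1/(2\beta)}s\varpi$. For fixed $s\ge3$ and $p\to\infty$, an algorithm with $O(p^2)$ queries must therefore have $\log(1/\delta)=\Omega(\omega)$. Corollary 1(a) attains $O(\omega\log^2\omega)$.

The same argument shows that three features of our model are needed. The $p^{\Omega(s)}$ bound returns in each of the following cases:

- the coordinates are independent $t$ variables, with no common scale;
- $G$ is allowed to be discontinuous;
- only $\mathbb E(y\mid x)=G(x_{S_0})$ is assumed, without independent additive noise.

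Section D gives the details.

## 6 Discussion

Efficient feature selection for the whole Hölder class, the goal formulated by Du et al. (2025), is achievable under multivariate $t$ and many other scale mixture designs. Within the statistical query model it is not achievable under Gaussian design. What separates the two cases is the dependence created by a common scale.

Our results concern the dependence on $p$. The constants are large, as Theorem 4(b) shows they must be in the worst case, and the tuning used in the proofs is not intended for practice. The lower bounds apply to statistical query algorithms rather than to all algorithms. Among Gaussian scale mixtures, one case remains open: infinite supports that accumulate only at zero or infinity.

# Supplementary Material

## A Proof of Proposition 1

Fix $V\subseteq W$ and let $m=\dim W-\dim V$.

**Lemma 1.** Part (i) of Proposition 1 holds. Moreover, there is a vector $r\sim N(0,I_m)$, independent of $(P_Vz,\sigma,\epsilon)$, such that

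$$P_Wz=J_0P_Vz+J_1r,\qquad\|J_0\|_2\le\Lambda,\quad\|J_1\|_2\le\sqrt\Lambda,$$

and

$$\big|\mathbb E[w_{V,\theta}(\|r\|_2^2-m)]\big|\le s\Lambda\,\|P_{V^\perp}A_{V,\theta}P_{V^\perp}\|_2. \tag{4}$$

*Proof.* Write $\Sigma^{-1}z=e+e'$, where $e=\mathbb E(\Sigma^{-1}z\mid P_Wz)$ and $e'$ is centered and independent of $P_Wz$. If $v\perp W$, then $v^\top\Sigma^{-1}z$ is uncorrelated with $P_Wz$, so $v^\top e=0$. Hence

$$\mathbb E(\Sigma^{-1}zz^\top\Sigma^{-1}v\mid P_Wz)=\mathbb E(e'e'^\top)v.$$

The right side is constant, so it equals the unconditional mean $\Sigma^{-1}v$. The weight is a function of $(P_Wz,\sigma,\epsilon)$, and therefore $A_{V,\theta}v=0$. Symmetry of $A_{V,\theta}$ gives (i).

Choose a basis $(B_0,B_1)$ of $W$ that is orthonormal for the inner product $b^\top\Sigma b'$, with the columns of $B_0$ spanning $V$. Then $(B_0^\top z,B_1^\top z)$ is standard normal and determines $P_Wz$ linearly. Put $r=B_1^\top z$. Regression gives the decomposition with $J_0=P_W\Sigma B_0B_0^\top$ and $J_1=P_W\Sigma B_1$. The norm bounds hold because $\Sigma^{1/2}B_i$ has orthonormal columns.

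Finally, $\operatorname{tr}(B_1^\top\Sigma T(z)\Sigma B_1)=\|r\|_2^2-m$. The $m$ columns of $\Sigma B_1$ are orthogonal to $V$ and have squared norm at most $\Lambda$. This proves (4). ∎

The next lemma uses continuity to find a signal at some scale. It does not use normality, and we apply it again in Section C.

**Lemma 2.** Suppose $g(z)=g(J_0P_Vz+\tilde z)$, where $\tilde z$ is independent of $P_Vz$ and $\mathbb E\|\tilde z\|_2^2\le\Lambda s$. Suppose that

$$F(u,\xi,t)=\mathbb E\exp\{\mathrm i\xi g(J_0u+t\tilde z)\}$$

is continuously differentiable in $t>0$, and that $\mathbb P(\|P_Vz\|_2>R)\le\rho/28$. If $\mathcal R(V)\ge\rho$, there are $\xi_*\in[0,1]$ and $u_*\in V$ with $\|u_*\|_2\le R$ such that

$$\max_{1/\omega\le t\le1}|t\,\partial_tF(u_*,\xi_*,t)|\ge\frac\rho{28\log\omega}.$$

*Proof.* Put $\Delta_t(u)=g(J_0u+t\tilde z)-g(J_0u)$ and

$$\mathcal E(u,\xi,t)=\mathbb E\{1-\cos(\xi\Delta_t(u))\}=1-\operatorname{Re}\{e^{-\mathrm i\xi g(J_0u)}F(u,\xi,t)\}.$$

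For every real $\Delta$,

$$\int_0^1(1-\cos\xi\Delta)\,d\xi=1-\frac{\sin\Delta}\Delta\ge\frac{\min(\Delta^2,1)}7.$$

Taking $H(u)=g(J_0u)$ in the definition of $\mathcal R(V)$ gives $\mathbb E\int_0^1\mathcal E(P_Vz,\xi,1)\,d\xi\ge\rho/7$. Since $\mathcal E\le2$, the event $\|P_Vz\|_2>R$ contributes at most $\rho/14$. Hence $\mathcal E(u_*,\xi_*,1)\ge\rho/14$ for some admissible $(u_*,\xi_*)$.

On the other hand, Hölder continuity and Jensen's inequality give

$$\mathcal E(u_*,\xi_*,1/\omega)\le\tfrac12L^2(\Lambda s/\omega^2)^\beta=\rho/28.$$

Thus $\int_{1/\omega}^1|\partial_tF(u_*,\xi_*,t)|\,dt\ge\rho/28$, and the claim follows. ∎

The design may never produce the scale found in Lemma 2. The next lemma transfers the signal to scales near $a$. Define

$$q=\max(a^{-2},a^2\omega^2)\ge\omega,\qquad k=\lceil70\,sq\log\omega\rceil.$$

**Lemma 3.** Let $1\le m\le s$, let $\phi:\mathbb R^m\to\mathbb C$ be measurable with $|\phi|\le1$, and put $D(t)=\mathbb E[\phi(tr)(\|r\|_2^2-m)]$. Suppose that $|D(t_0)|\ge\rho/(28\log\omega)$ for some $t_0\in[1/\omega,1]$. If $t_1,\dots,t_k\in[0.9a,1.1a]$ are at mutual distance at least $\ell a$, then

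$$\max_i|D(t_i)|\ge\eta:=(\ell/5)^k.$$

*Proof.* In the variable $\tau=t^{-2}$, the function $D$ equals

$$\tilde D(\tau)=\Big(\frac\tau{2\pi}\Big)^{m/2}\int\phi(v)(\tau\|v\|_2^2-m)e^{-\tau\|v\|_2^2/2}\,dv.$$

This is analytic for $\operatorname{Re}\tau>0$, and $|\tilde D(\tau)|\le2m(|\tau|/\operatorname{Re}\tau)^{m/2+1}$. Hence

$$\Psi(\tau)=\frac{\tilde D(\tau)}{2m(2\tau)^{m/2+1}}$$

satisfies $|\Psi|\le\min(1,|\tilde D|)$ on $\operatorname{Re}\tau>1/2$. At $\tau_0=t_0^{-2}\in[1,\omega^2]$,

$$|\Psi(\tau_0)|\ge\frac{\rho}{56s\,(2\omega^2)^{s/2+1}\log\omega}\ge\omega^{-9s}.$$

Here we used $56s/\rho\le4\omega^2$, $4\log\omega\le\omega^2$ and $2\omega^2\le\omega^3$.

The map $\zeta=(\tau-a^{-2})/(\tau+a^{-2}-1)$ sends this half-plane onto the unit disc, and we now regard $\Psi$ as a function of $\zeta$. Put $\mu_0=\tau_0-\frac12\in[\frac12,\omega^2]$ and $\mu_a=a^{-2}-\frac12\in[\frac12a^{-2},a^{-2}]$. The image $\zeta_0$ of $\tau_0$ satisfies

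$$1-|\zeta_0|=\frac{2\min(\mu_0,\mu_a)}{\mu_0+\mu_a}\ge\frac1{2q}.$$

Let $\Psi_{\max}=\max_{|\zeta|\le1/4}|\Psi|$. If $|\zeta_0|>1/4$, Hadamard's three-circle theorem gives

$$|\Psi(\zeta_0)|\le\Psi_{\max}^{\log(1/|\zeta_0|)/\log4}\le\Psi_{\max}^{1/(3q)}.$$

If $|\zeta_0|\le1/4$, then $|\Psi(\zeta_0)|\le\Psi_{\max}$. In both cases, by the choice of $k$,

$$\Psi_{\max}\ge\omega^{-27sq}\ge\tfrac83(2/3)^k. \tag{5}$$

The scale $t_i$ corresponds to $\zeta_i=(a^2-t_i^2)/\{a^2+t_i^2(1-a^2)\}$. The denominators lie in $[a^2,2.21a^2]$. It follows that $|\zeta_i|\le1/4$ and, for $i\ne j$,

$$|\zeta_i-\zeta_j|\ge\frac{a^2|t_i^2-t_j^2|}{(2.21a^2)^2}\ge\frac\ell3.$$

Let $\mathcal P$ be the polynomial of degree below $k$ that interpolates $\Psi$ at the points $\zeta_i$. Hermite's remainder formula states that

$$\Psi(\zeta)-\mathcal P(\zeta)=\frac1{2\pi\mathrm i}\oint\frac{\Psi(\zeta')}{\zeta'-\zeta}\prod_{i=1}^k\frac{\zeta-\zeta_i}{\zeta'-\zeta_i}\,d\zeta'.$$

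Letting the contour approach the unit circle gives $|\Psi-\mathcal P|\le\frac43(2/3)^k$ on $|\zeta|\le1/4$. On the same disc, Lagrange's formula gives

$$|\mathcal P|\le k\{3/(2\ell)\}^{k-1}\max_i|\Psi(\zeta_i)|\le(3/\ell)^k\max_i|D(t_i)|.$$

Together with (5), these bounds yield $\max_i|D(t_i)|\ge(2\ell/9)^k\ge\eta$. ∎

**Proof of Proposition 1.** It remains to prove (ii). By Assumption 3, choose distinct points $t_1,\dots,t_k$ of the support of $\Pi$ in $[0.9a,1.1a]$, and let $\ell$ and $\eta$ be as in Lemma 3. Put

$$R^2=\Lambda\Big(2s+4\log\frac{28}\rho\Big),\qquad h=\min\Big\{\frac a{20},\ \frac1{10}\Big(\frac\eta{8s\Lambda L}\Big)^{1/\beta}\Big\},\qquad\pi_h=\min_i\Pi[t_i-h,t_i+h],$$

$$\gamma=\frac{\eta\,\pi_h}{16s\Lambda}\Big(\frac h{4\sqrt{\Lambda s}}\Big)^s\exp\Big\{-\frac{2\Lambda(R+1)^2}{a^2}\Big\}. \tag{6}$$

These numbers are positive and do not depend on $g,V,\Sigma$ or $p$.

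Suppose $\mathcal R(V)\ge\rho$, so that $m\ge1$. Take $\tilde z=J_1r$ in Lemma 2. The condition on $R$ follows from $\mathbb P(\chi_s^2>v)\le2^{s/2}e^{-v/4}$. Differentiating the density of $tr$ gives

$$t\,\partial_tF(u,\xi,t)=\mathbb E\big[e^{\mathrm i\xi g(J_0u+tJ_1r)}(\|r\|_2^2-m)\big]=:D(u,\xi,t).$$

Lemmas 2 and 3 therefore provide $u_*$, $\xi_*$ and $t_*\in\{t_1,\dots,t_k\}$ with $|D(u_*,\xi_*,t_*)|\ge\eta$.

Since $\operatorname{Var}\|r\|_2^2=2m$, the Cauchy–Schwarz and Jensen inequalities give, for $\xi\in[0,1]$ and $u'\in V$,

$$|D(u',\xi,t')-D(u_*,\xi,t_*)|\le2s\Lambda L(\|u'-u_*\|_2+|t'-t_*|)^\beta. \tag{7}$$

After factoring out the unimodular number $e^{\mathrm i\xi g(J_0u_*)}$, the same inequalities give

$$|D(u_*,\xi,t_*)|\ge\eta-2s\Lambda L|\xi-\xi_*|. \tag{8}$$

Let $\theta$ be as in (ii), and write $K=K_{V,\theta}$. We have $g(x)=g(J_0P_Vx+\sigma J_1r)$, where $r$ is independent of $(P_Vx,\sigma,\epsilon)$. Hence

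$$\mathbb E[e^{\mathrm i\xi y}K(\|r\|_2^2-m)]=\mathbb Ee^{\mathrm i\xi\epsilon}\cdot\mathbb E[K\,D(P_Vx,\xi,\sigma)].$$

The first factor has modulus at least $1-\xi^2\mathbb E\epsilon^2/2\ge1/2$. On $\{K>0\}$ we have $\|P_Vx-u_*\|_2+|\sigma-t_*|\le10h$. There, by (7) and (8), $D(P_Vx,\xi,\sigma)$ lies within $\eta/4$ of a fixed number of modulus at least $3\eta/4$. So the second factor has modulus at least $(\eta/2)\mathbb EK$. Taking the real or the imaginary part,

$$\max_\alpha\big|\mathbb E[w_{V,\theta}(\|r\|_2^2-m)]\big|\ge\frac\eta8\,\mathbb EK. \tag{9}$$

We have $K\ge1/2$ when $|\sigma-t_*|\le h$ and $\|P_Vx-u_*\|_2\le h$. Let $s'=\dim V$. Given such a $\sigma$, the density of $P_Vx$ on this ball is at least $(16\Lambda)^{-s'/2}\exp\{-2\Lambda(R+1)^2/a^2\}$, and the ball has volume at least $(h/\sqrt s)^{s'}$. Therefore $\mathbb EK\ge8s\Lambda\gamma/\eta$, and this also holds when $s'=0$. Combining it with (9) and (4) proves (ii). ∎

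## B Proof of theorems in Section 3

Since $|w_{V,\theta}|\le1$, both $A_{V,\theta}$ and $M_{V,\theta}$ have spectral norm at most $2\Lambda$ for every $V$ and $\theta$.

**Lemma 4.** Fix any subspace $V$, any $\theta$, a unit vector $v$, and $1\le l\le n$. With probability at least $1-6e^{-l}$,

$$|v^\top(\hat\Sigma-\Sigma)v|+|v^\top(\hat M_{V,\theta}-M_{V,\theta})v|\le C\Lambda^3\Big(\sqrt{\frac ln}+\frac1{h\sqrt p}\Big).$$

*Proof.* Let $\varrho=\|z\|_2/\sqrt p$, so that $\hat\sigma=\varrho\sigma$ and $z=\varrho\hat z$. Then

$$\mathbb E(\varrho-1)^2\le\mathbb E(\varrho^2-1)^2=2\operatorname{tr}(\Sigma^2)/p^2\le2\Lambda/p.$$

We claim that $|\hat w-w|\le|\varrho-1|/h$. If $|\varrho-1|>1/2$, this follows from $|\hat w-w|\le1$. Otherwise both weights vanish unless $\sigma\le3$, and then $|\hat w-w|\le\sigma|\varrho-1|/(8h)$.

With $z_0=\Sigma^{-1/2}z$,

$$|v^\top\hat z|\le\sqrt\Lambda\,\big|(\Sigma^{1/2}v)^\top\sqrt p\,z_0/\|z_0\|_2\big|.$$

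The uniform law on the sphere of radius $\sqrt p$ has sub-Gaussian norm at most $C$ (Vershynin, 2018, Theorem 3.4.6). So $v^\top\hat z$ has sub-Gaussian norm at most $C\Lambda$. By Cauchy–Schwarz,

$$\mathbb E|\hat w(v^\top\hat z)^2-w(v^\top z)^2|\le\mathbb E\big[(|\hat w-w|+|1-\varrho^2|)(v^\top\hat z)^2\big]\le\frac{C\Lambda^{5/2}}{h\sqrt p}.$$

The same bound holds with both weights replaced by one, and $\mathbb E|\hat w-w|\le\sqrt{2\Lambda}/(h\sqrt p)$.

By the Bernstein and Hoeffding inequalities, with probability at least $1-6e^{-l}$, the averages of $(v^\top\hat z)^2$ and $\hat w(v^\top\hat z)^2$ are within $C\Lambda^2\sqrt{l/n}$ of their means, and the average of $\hat w$ is within $C\sqrt{l/n}$ of its mean. Since $M_{V,\theta}=\mathbb E(wzz^\top)-(\mathbb Ew)\Sigma$, the claim follows. ∎

### B.1 Proof of Theorem 1

Let $\varepsilon=\lambda/(7\Lambda^2s^2)$. Apply Lemma 4 with $l=\log(6\cdot2^sNp^2/\nu)$ to every $\mathcal I\subseteq S_0$, every $\theta\in\Theta_{\mathcal I}$, and the $p^2$ vectors $e_j$ and $(e_j\pm e_{j'})/\sqrt2$.

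By (6), $\gamma\le h/(s\Lambda R)$. Hence the choice $C_0=C\gamma^{-18}$ ensures that $l\le n$ and that the bound in Lemma 4 is at most $\varepsilon$. By polarization, with probability at least $1-\nu$,

$$\|\hat\Sigma-\Sigma\|_{\max}\le\varepsilon,\qquad\|\hat M_{\mathcal I,\theta}-M_{\mathcal I,\theta}\|_{\max}\le\varepsilon$$

for all these $\mathcal I$ and $\theta$. We work on this event.

For any matrix $Y$,

$$\|\hat\Sigma Y\hat\Sigma-\Sigma Y\Sigma\|_{\max}\le3\Lambda\varepsilon\|Y\|_1. \tag{10}$$

Suppose the current set satisfies $\mathcal I\subseteq S_0$, and write $A=A_{\mathcal I,\theta}$. By Proposition 1(i), $A$ is supported on $S_0\times S_0$, so $\|A\|_1\le2\Lambda s^2$. By (10), $A$ is feasible in step 2.

Put $Y=\hat A_\theta-A$. From $\|\hat A_\theta\|_1\le\|A\|_1$ we obtain

$$\|Y\|_1\le4\Lambda s^2,\qquad\|Y\|_1\le2\|Y_{S_0\times S_0}\|_1\le2s\|Y\|_F.$$

Feasibility of both matrices and (10) give $\|\Sigma Y\Sigma\|_{\max}\le2\lambda+12\Lambda^2s^2\varepsilon\le4\lambda$. Therefore

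$$\Lambda^{-2}\|Y\|_F^2\le\operatorname{tr}(Y^\top\Sigma Y\Sigma)\le4\lambda\|Y\|_1\le8s\lambda\|Y\|_F,$$

and so $\|Y\|_{\max}\le8s\Lambda^2\lambda=\kappa/2$.

Consequently, step 3 adds no index outside $S_0$, and by induction $\mathcal I\subseteq S_0$ throughout. If $\mathcal R(\mathcal I)\ge\rho$, Proposition 1(ii) gives a grid point $\theta$ and indices $j,j'\in S_0\setminus\mathcal I$ with $|A_{jj'}|\ge\gamma/s=2\kappa$. Then $j$ is added.

The algorithm thus stops only when $\mathcal R(\mathcal I)<\rho$, or when $\mathcal I=S_0$, in which case $\mathcal R(\mathcal I)=0$. Every proper subset of $S_0$ has $\mathcal R\ge\rho_0$, which gives the last assertion. ∎

### B.2 Proof of Corollary 1

The density of $\sigma$ is $c_dt^{-d-1}e^{-d/(2t^2)}$. Since $C_0=C\gamma^{-18}$, it suffices to bound (6) from below.

(a) Take $a=\omega^{-1/2}$, so that $q=\omega$. Take equally spaced nodes, with $\ell=1/(5k)$. Since $s,\Lambda,L,1/\rho\le\omega^2$, both $\log(1/\eta)=k\log(25k)$ and $\beta\log(1/h)$ are $O(s\omega\log^2\omega)$. On $[a/2,3a/2]$ the density is at least $c_d'e^{-2d\omega}$, so $\pi_h\ge c_d'he^{-2d\omega}$. Finally, $R^2/a^2=O(\Lambda s\omega\log\omega)$. Substitution in (6) gives the claim.

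(b) Take $a=1$, so that $k$ does not depend on $d$. Take equally spaced nodes in $[1,1+1/(20\sqrt d)]$, with $\ell=1/(20k\sqrt d)$. Note that $h\le\ell$.

By Stirling's formula, the density at $1$ is at least an absolute constant. For $t\ge1$, the log-density at $t$ is smaller by at most $\log t+d\log^2t$, which is bounded on $[1,1+1/(10\sqrt d)]$. Hence $\pi_h\ge ch$, and every factor in (6) is at least a fixed negative power of $2d$. ∎

### B.3 Proof of Theorem 2

We first show that $\rho_1>0$. By monotonicity of $\mathcal R$, it suffices to consider hyperplanes $V$ of $W$. Let $z'$ be a conditionally independent copy of $z$ given $P_Vz$. Then

$$4\mathcal R(V)\ge\mathbb E\min\{(g(z)-g(z'))^2,1\}.$$

The right side is continuous in $V$. It is positive because $g$ is continuous and, by minimality of $W$, is not constant along the normal to $V$ in $W$. The set of hyperplanes is compact, so $\rho_1>0$.

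Each batch is independent of the current $\hat V$. Apply Lemma 4 conditionally, to a $1/4$-net of the unit sphere with at most $9^p$ points and with $l=p\log9+\log(6sN/\nu)$. With probability at least $1-\nu$, in all rounds and for all grid points, $\hat\Sigma$ and $\hat M_{\hat V,\theta}$ have spectral error at most

$$\varepsilon=C\Lambda^3\Big(\sqrt{\frac{sl}n}+\frac1{h\sqrt p}\Big).$$

If $\varepsilon\le1/(2\Lambda)$, then $\|\hat\Sigma^{-1}\|_2\le2\Lambda$ and $\|\hat\Sigma^{-1}-\Sigma^{-1}\|_2\le2\Lambda^2\varepsilon$. Hence

$$\|\hat\Sigma^{-1}\hat M_{\hat V,\theta}\hat\Sigma^{-1}-A_{\hat V,\theta}\|_2\le16\Lambda^4\varepsilon.$$

Let $Z=1+128\Lambda^4\sqrt s/(h\gamma)$. Choose $C_0$ so large that $l\le\lfloor n/s\rfloor$ and $Z^s\varepsilon\le h/(2R\Lambda)$. We show by induction that, after $i$ vectors have been added, there is an $i$-dimensional subspace $V\subseteq W$ with

$$\delta_i:=\|P_{\hat V}-P_V\|_2\le(Z^i-1)\varepsilon.$$

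This is trivial for $i=0$. Suppose it holds for some $i<s$. The weights vanish for $\sigma>3/2$, so

$$|w_{\hat V,\theta}-w_{V,\theta}|\le\frac{3}{16h}\|(P_{\hat V}-P_V)z\|_2.$$

We have $\mathbb E\|(P_{\hat V}-P_V)z\|_2^2\le2s\Lambda\delta_i^2$, and $\mathbb E(v^\top T(z)v)^2\le2\Lambda^2$ for unit vectors $v$. Hence $\|A_{\hat V,\theta}-A_{V,\theta}\|_2\le\Lambda^2\sqrt s\,\delta_i/h$. Replacing the two projections $P_{\hat V^\perp}$ by $P_{V^\perp}$ costs at most $4\Lambda\delta_i$. With $A_\theta^\perp=P_{V^\perp}A_{V,\theta}P_{V^\perp}$, we obtain

$$\|\hat A^\perp_\theta-A^\perp_\theta\|_2\le\varepsilon_i:=\frac{16\Lambda^4\sqrt s}{h}(\varepsilon+\delta_i)\le\frac\gamma8.$$

Suppose first that $\mathcal R(V)\ge\rho$. The point $P_{\hat V}u_*$ lies within $R\delta_i\le h/2$ of $u_*$, so some point of $\Theta_{\hat V}$ satisfies Proposition 1(ii). The algorithm then does not stop. Hence stopping implies $\mathcal R(V)<\rho$.

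Suppose next that a unit eigenvector $\hat v$ of $\hat A_\theta^\perp$ is added, with eigenvalue $\mu$ and $|\mu|\ge\gamma/2$. Then $\hat v\perp\hat V$. By Proposition 1(i), the vector $A_\theta^\perp\hat v/\mu$ lies in $W\cap V^\perp$. It is within $2\varepsilon_i/\gamma\le1/4$ of $\hat v$, so its normalization $v$ is within $4\varepsilon_i/\gamma$ of $\hat v$. Adding $v$ to $V$ gives

$$\delta_{i+1}+\varepsilon\le\delta_i+\varepsilon+8\varepsilon_i/\gamma=Z(\delta_i+\varepsilon).$$

This completes the induction. If $s$ vectors are added, then $V=W$ and $\mathcal R(V)=0$. In all cases the final error is at most $Z^s\varepsilon$, which gives the stated bound after enlarging $C_0$. ∎

## C Proof of Theorem 3

Let $\mathcal I\subseteq S_0$. If $j\notin S_0$, then $z_j$ is independent of $(y,x_{\mathcal I},\sigma)$, and so $\operatorname{Cov}\{w_{\mathcal I,\theta},b_v(z_j)\}=0$. We show that one of these covariances is large when $\mathcal R(\mathcal I)\ge\rho$, and then control the estimation error.

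**Step 1: a single coordinate carries signal.** Put $U=S_0\setminus\mathcal I$ and $F(u,\xi,t)=\mathbb Ee^{\mathrm i\xi G(u,tz_U)}$. The density $t^{-1}f_j(\cdot/t)$ of $tz_j$ has $t$-derivative $t^{-2}(\psi_jf_j)(\cdot/t)$. This derivative is continuous as an $L^1$-valued function of $t$, because $\psi_jf_j\in L^1$. Hence $\mathbb E\psi_j(z_j)=0$, the function $F$ is continuously differentiable in $t$, and

$$t\,\partial_tF(u,\xi,t)=\sum_{j\in U}\mathbb E[m_j(z_j,u,\xi,t)\psi_j(z_j)],$$

where

$$m_j(v,u,\xi,t)=\mathbb E[e^{\mathrm i\xi G(u,tz_U)}\mid z_j=v]-F(u,\xi,t).$$

Apply Lemma 2 with $J_0=I_p$ and $\tilde z=P_Uz$. The condition on $R=\omega^3$ follows from Markov's inequality. By Cauchy–Schwarz, there are $j\in U$, $u_*$, $\xi_*$ and $t_*\in[1/\omega,1]$ with

$$\{\mathbb E|m_j(z_j,u_*,\xi_*,t_*)|^2\}^{1/2}\ge\frac\rho{28s\sqrt\Lambda\log\omega}\ge\omega^{-3}.$$

Since $|m_j|\le2$ and $\mathbb P(|z_j|>R)\le\omega^{-10}$, some $v_*\in[-R,R]$ satisfies $|m_j(v_*,u_*,\xi_*,t_*)|\ge\omega^{-3}/2$.

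**Step 2: localization.** Choose grid points $\theta$ and $v$ whose components are within $h$ of the starred values. Put $m_*=m_j(v_*,u_*,\xi,t_*)$. Factoring out $e^{\mathrm i\xi G(u_*,0)}$, as in (8), gives

$$|m_*|\ge\tfrac12\omega^{-3}-4LRh\ge\tfrac38\omega^{-3}.$$

Write $K=K_{\mathcal I,\theta}$. On $\{Kb_v(z_j)>0\}$, the distances of $z_j,x_{\mathcal I},\sigma$ from $v_*,u_*,t_*$ sum to at most $15h$. In each of the two terms of $m_j$, the argument of $G$ then moves by at most $15h(R+1+\sqrt{\Lambda s})\le45Rh$ in expectation. Therefore

$$|m_j(z_j,x_{\mathcal I},\xi,\sigma)-m_*|\le2L(45Rh)^\beta\le\tfrac18\omega^{-3}.$$

Conditioning on $(x_{\mathcal I},\sigma)$ gives

$$\mathbb E\big[e^{\mathrm i\xi y}K\{b_v(z_j)-\mathbb Eb_v(z_j)\}\big]=\mathbb Ee^{\mathrm i\xi\epsilon}\cdot\mathbb E[K\,b_v(z_j)\,m_j(z_j,x_{\mathcal I},\xi,\sigma)].$$

The variables $K$ and $z_j$ are independent. Arguing as for (9),

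$$\max_\alpha|\operatorname{Cov}\{w_{\mathcal I,\theta},b_v(z_j)\}|\ge\frac{\omega^{-3}}{16}\,\mathbb EK\ \mathbb Eb_v(z_j).$$

Let $\pi_h=\inf_{1/\omega\le t\le1}\Pi[t-h,t+h]$, which is positive by compactness. If $|\sigma-t_*|\le h$, then $\sigma\in[1/(2\omega),2]$. The conditional density of $x_{\mathcal I}$ within distance $h$ of $u_*$ is then at least $\{\underline f(\omega^5)/2\}^{|\mathcal I|}$. Also, $\mathbb Eb_v(z_j)\ge h\underline f(\omega^5)$. Since $|\mathcal I|<s$, the covariance has magnitude at least

$$\gamma':=\frac{\pi_h}{32\omega^3}\Big(\frac{h\underline f(\omega^5)}{2\sqrt s}\Big)^s.$$

**Step 3: estimation.** The ratio $\varrho=\|z\|_2/\sqrt p$ satisfies $\mathbb E|\varrho-1|\le\mathbb E|\varrho^2-1|\le\sqrt{\Lambda/p}$. As in Lemma 4, separate the cases $|\varrho-1|>1/2$ and $|\varrho-1|\le1/2$, and use the bounded supports of $K$ and $b_v$. This gives

$$|\hat w-w|+|b_v(\hat z_j)-b_v(z_j)|\le CR|\varrho-1|/h.$$

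All the variables are bounded by one, and there are $N'\le\omega^{Cs/\beta}$ pairs $(\theta,v)$. Apply Hoeffding's inequality with a union bound over these pairs, over $j$, and over $\mathcal I\subseteq S_0$. With probability at least $1-\nu$, every sample covariance has error at most

$$C\Big(\sqrt{\frac{\log(2^sN'p/\nu)}n}+\frac{R\sqrt\Lambda}{h\sqrt p}\Big).$$

Take $C_0$ to be a sufficiently large absolute power of $\omega^{s/\beta}/\gamma'$. Then this error is at most $\gamma'/4$.

With $\kappa=\gamma'/2$, no irrelevant feature is added, and a relevant one is added whenever $\mathcal R(\mathcal I)\ge\rho$. The conclusions follow as in Section B.1, and the running time is $O(sN'np)$. Under the polynomial lower bounds on $\underline f$ and $\Pi$, we have $\gamma'\ge\omega^{-O(s)}$, which gives the stated bound on $C_0$. ∎

## D Proof of Theorem 4

The first lemma is the standard correlation bound for statistical queries (see Feldman et al., 2017). Periodic functions are also a standard source of hard instances (see Shamir, 2018).

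**Lemma 5.** Let $P_1,\dots,P_M$, with $M\ge4$, be laws of $(x,y)$ with distinct relevant sets and with densities $\mathcal L_i$ relative to a law $P_0$. Suppose that

$$\mathbb E_0(\mathcal L_i-1)^2\le b_0,\qquad|\mathbb E_0(\mathcal L_i\mathcal L_j)-1|\le\delta^2/2\quad(i\ne j).$$

Then recovery requires $Q\ge\delta^2M/(8b_0)$.

*Proof.* Suppose a query $f$ has $|\mathbb E_if-\mathbb E_0f|>\delta$ for $M'$ indices $i$. With suitable signs, Cauchy–Schwarz gives

$$M'\delta\le\mathbb E_0\Big[f\sum_i\pm(\mathcal L_i-1)\Big]\le(M'b_0+M'^2\delta^2/2)^{1/2}.$$

Hence $M'\le2b_0/\delta^2$.

Let the oracle answer $\mathbb E_0f$ whenever this is admissible, and fix the algorithm's randomness. For all but $2b_0Q/\delta^2$ indices the algorithm sees the same transcript, and its output is correct for at most one of those indices. Averaging over the randomness gives $M/2\le1+2b_0Q/\delta^2$. ∎

The angle of a planar Gaussian vector has the same law at all scales, but it is discontinuous at the origin. For finitely many scales, the discontinuity can be removed.

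**Lemma 6.** For any distinct $\sigma_1,\dots,\sigma_m>0$, there is a Lipschitz function $U:\mathbb R^2\to[0,1]$, depending on both arguments, that is uniformly distributed under every $N(0,\sigma_i^2I_2)$.

*Proof.* Use polar coordinates $(r,\vartheta)$ with $\vartheta\in(-\pi,\pi]$. Under each law, $|\vartheta|/\pi$ is uniform and independent of $r$, and $r$ has density $p_i(r)=r\sigma_i^{-2}e^{-r^2/(2\sigma_i^2)}$. These densities are linearly independent on $(1,2)$. Hence there are smooth functions $\phi_i$, supported in $(1,2)$, with $\int\phi_ip_j=1\{i=j\}$.

Fix $\varepsilon\in(0,1)$. For $v\in[0,1]$ and $0<r\le\varepsilon$, put $H_r(v)=\min(1,\varepsilon v/r)$. For $r>\varepsilon$, put

$$H_r(v)=v-\sum_i\phi_i(r)e_i(v),\qquad\text{where}\quad e_i(v)=\int_0^\varepsilon\{H_{r'}(v)-v\}p_i(r')\,dr'.$$

Each $e_i$ vanishes at $0$ and $1$. Its Lipschitz constant is at most $\int_0^\varepsilon(\varepsilon/r)p_i(r)\,dr\le\varepsilon^2/\sigma_i^2$. For small $\varepsilon$ and all $r\ge\varepsilon$, the function $H_r$ is therefore a distribution function on $[0,1]$ with slopes in $[1/2,3/2]$. Its inverse is jointly Lipschitz in $(r,v)$.

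Define $U=H_r^{-1}(|\vartheta|/\pi)$. On $r\le\varepsilon$ this equals $r|\vartheta|/(\pi\varepsilon)$, which is Lipschitz and depends on both arguments. On $r\ge\varepsilon$ it is a composition of Lipschitz functions, and the two expressions agree at $r=\varepsilon$. Under the $j$th law,

$$\mathbb P(U\le v)=\int_0^\infty H_r(v)p_j(r)\,dr=v+e_j(v)-e_j(v)=v.\qquad∎$$

**Proof of Theorem 4.** In both parts the regression function has the form $\cos\Theta_{\mathcal J}(x)$ for an index set $\mathcal J$. Let $\varphi$ be the standard normal density, and put

$$\bar\varphi(y)=\frac1{2\pi}\int_0^{2\pi}\varphi(y-\cos\vartheta)\,d\vartheta.$$

Under $P_0$, let $x$ follow the design and let $y\sim\bar\varphi$ be independent of $x$. Then

$$\mathbb E_0(\mathcal L_{\mathcal J}\mathcal L_{\mathcal J'})=\mathbb E\,\mathcal K(\Theta_{\mathcal J},\Theta_{\mathcal J'}),\qquad\mathcal K(\vartheta,\vartheta')=\int\frac{\varphi(y-\cos\vartheta)\varphi(y-\cos\vartheta')}{\bar\varphi(y)}\,dy.$$

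The kernel $\mathcal K$ has mean one under the uniform law on the torus. Jensen's inequality for $1/\bar\varphi$ and the identity $\int\varphi(y-b)^2/\varphi(y-b')\,dy=e^{(b-b')^2}$ give $\mathcal K(\vartheta,\vartheta)\le e^4$. By Cauchy–Schwarz, $0\le\mathcal K\le e^4$ everywhere. We may thus take $b_0=e^4$.

(a) Apply Lemma 6 to the support of $\Pi$, and put $U_i=U(x_{2i-1},x_{2i})$. These variables are independent and uniform given $\sigma$, and hence also unconditionally. For $k$-subsets $\mathcal J$ of $[\lfloor p/2\rfloor]$, let $\Theta_{\mathcal J}=2\pi\sum_{i\in\mathcal J}U_i$. If $\mathcal J\ne\mathcal J'$, each set contains an index outside the other, so $(\Theta_{\mathcal J},\Theta_{\mathcal J'})$ is uniform on the torus. Therefore $\mathbb E_0(\mathcal L_{\mathcal J}\mathcal L_{\mathcal J'})=1$, and Lemma 5 applies.

(b) The Hölder constant follows from $|G(u)-G(u')|\le\min(2,\varpi\sqrt s\|u-u'\|_2)$. Since $|G|\le1$, we may restrict to $|H|\le1$ in the definition of $\mathcal R$. Hence

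$$\rho_0\ge\tfrac14\inf_b\operatorname{Var}\cos(\varpi z_1+b)\ge\tfrac14\big(\tfrac12-\tfrac12e^{-2\varpi^2}-e^{-\varpi^2}\big)\ge\tfrac1{10}.$$

For $s$-subsets $\mathcal J$ of $[p]$, let $\Theta_{\mathcal J}=\varpi\sum_{j\in\mathcal J}x_j$. If $\mathcal J\ne\mathcal J'$, choose $j\in\mathcal J\setminus\mathcal J'$ and $j'\in\mathcal J'\setminus\mathcal J$. Given $\sigma$ and all coordinates other than $j$ and $j'$, the two angles are independent wrapped normal variables with variance parameter $v=\varpi^2\sigma^2$.

By its Fourier series, such a variable is within total variation distance $\min(1,\sum_{l\ge1}e^{-l^2v/2})\le2e^{-v/2}$ of the uniform law. Consequently,

$$|\mathbb E_0(\mathcal L_{\mathcal J}\mathcal L_{\mathcal J'})-1|\le4e^4\,\mathbb Ee^{-\varpi^2\sigma^2/2}\le4e^4\{e^{-\varpi/2}+\mathbb P(\chi_d^2>d\varpi)\}\le10e^4e^{-\varpi/4}.$$

Lemma 5 applies whenever $\delta\ge\sqrt{20}\,e^2e^{-\varpi/8}$. ∎

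**The three cases listed at the end of Section 5.**

- If the coordinates are independent and identically distributed with a bounded density, their distribution function is Lipschitz and makes each coordinate uniform. It can replace $U$ in the proof of part (a).
- For any $\Pi$, let $G=\prod_{j\in\mathcal J}\operatorname{sign}x_j$ with standard normal noise. Taking $P_0$ to be the product of the marginals of $x$ and $y$ gives $\mathcal L_{\mathcal J}-1=G\tanh y$.
- For any $\Pi$, let $y\in\{\pm1\}$ have conditional mean $G=\prod_{j\in\mathcal J}\tanh x_j$. The same choice of $P_0$ gives $\mathcal L_{\mathcal J}-1=Gy$.

In the last two cases the functions $\mathcal L_{\mathcal J}-1$ are bounded by one, and they are orthogonal by the sign symmetry of the design. Lemma 5 therefore gives $Q\ge c\,\delta^2\binom ps$ in all three cases.
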